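# The Price of Distrust in Decentralized Cooperative Bandit Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent would like to use what its partner knows without being misled when the partner is careless. We determine what this caution costs in the bandit teams of Bıyık et al. (2022), where agents see each other's actions but only their own binary observations of the reward. We require each agent to learn a best response to every partner who rarely switches actions, as their Partner-Aware follower does. For a known horizon, a known observation model and a unique optimal team action, we prove an asymptotic lower bound on team regret under this requirement. We also construct a team that attains the bound, including the constant in front of $\log T$. This constant can exceed the centralized one by an arbitrarily large factor.

When agents miss rewards independently, an untrusted partner is still useful, because its claim that an action is bad can be checked. Suppose the leader sees every reward, the follower sees a fraction $p$, and the means are bounded away from 0 and 1. An action with gap $\Delta$ that the follower must check then costs $\Theta(1/\Delta+1/p)\log T$, compared with $\Theta(1/(p\Delta))\log T$ if it ignores the leader. When agents instead see false rewards, no such saving is possible.

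## 1 Introduction

People often rely on colleagues whose work they can only spot-check. A manager who happens to witness a few sales cannot estimate the day's revenue well. Yet she can quickly catch a ledger that leaves sales out, since every sale she witnessed must appear in it.

Bıyık et al. (2022) introduced a bandit model with this information structure. A leader picks a row of a reward matrix, a follower picks a column, and each notices a success only with some probability. They proposed Partner-Aware UCB, in which the follower predicts the leader's row and runs UCB inside it. They stated a logarithmic upper bound on its regret and gave no lower bound.

Their follower pays for learning from its own poor observations. In return, it learns a best response to any leader who settles down, which matters when the leader is a person. The leader could lower the regret by signalling its knowledge through its actions, but a follower that simply believed these signals would lose its guarantee. We ask how far the regret can be reduced while the guarantee is kept.

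The answer rests on one observation: *a follower that misses rewards can audit the claim that an action is bad, and this is the only claim for which it needs help.* Let the leader and follower notice successes independently with probabilities $s$ and $p$, and let $q=s+p-sp$. For means bounded away from 0 and 1, a cell with gap $\Delta$ in the optimal row has the following cost.

| Follower | Regret divided by $\log T$ |
|---|---|
| Trusts the leader | $\Theta\big(\frac1{q\Delta}\big)$ |
| Keeps its guarantee, at least cost | $\Theta\big(\frac1\Delta+\frac{1-s}{p\Delta}+\frac1p\big)$ |
| Uses only its own observations | $\Theta\big(\frac1{p\Delta}\big)$ |

Our contributions, under the assumptions of Section 3, are:

- We find the exact asymptotic trade-off between a team's regret and its members' guarantees against arbitrary partners, for any number of agents and a unique optimal team action (Theorems 1 and 2).
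- We evaluate the trade-off for independently missed rewards. The most damaging partner merely overlooks some successes. If the partner sees every reward, distrust is free to first order below an explicit gap threshold (Theorem 3).
- We show that auditing gains nothing under false rewards, or when the auditor cannot rule out that its own sensor is perfect (Theorem 4).

## 2 Related Work

**Multi-Agent Multi-Armed Bandits.** Chang, Jafarnia-Jahromi, and Jain (2021) study coupled rewards with an independent draw for each agent. Chang and Lu (2023) obtain logarithmic regret there by signalling through deviations. Nguyen, Parada, and Chang (2026) state a leading constant of twice the Lai–Robbins (1985) constant of one observer, and ask whether deviations can pool the agents' samples. Implicit communication also appears in collision models (Boursier and Perchet 2019). These guarantees assume that everyone follows the protocol.

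**Learning with Unknown Partners.** Asking for both good self-play and a best response to stationary partners goes back to Bowling and Veloso (2002). Conitzer and Sandholm (2007) follow an agreed plan and abandon it when the partner deviates, and we use the same pattern. Bandit work on unreliable partners includes Tossou et al. (2019), Boursier and Perchet (2020), and Vial, Shakkottai, and Srikant (2021). We know of no earlier determination of the optimal team regret constant under a best-response requirement.

**Checking Untrusted Reports.** Secret samples from a set can certify an upper bound on its size (Fortnow 1987; Aiello and Håstad 1991). This is the closest antecedent of our audit. Goldwasser et al. (2021) show that verifying can take fewer samples than learning. Whether one party can simulate correlated data is central to Maurer and Wolf (2003) and Kosut and Tong (2008). Byzantine detection studies error exponents under the worst attack (Marano, Matta, and Tong 2009) and their trade-off with efficiency (Ren, Yan, and Mo 2018). In our problem, both samples and reports cost regret, and the team must learn which claims need checking.

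## 3 Problem Setting

**Running Example.** We use the default instance of Bıyık et al. The means are $\left(\begin{smallmatrix}0.8&0.4\\0.2&0.6\end{smallmatrix}\right)$. The row player sees every success, and the column player sees half of them.

There are $N\ge2$ agents with finite action sets $\mathcal A_i$, each of size at least two. A team action, or *cell*, is an element of $\mathcal A=\prod_i\mathcal A_i$, and $K=|\mathcal A|$. The unknown instance is $\mu\in(0,1)^{\mathcal A}$. In each round $t\le T$, the agents act simultaneously and everyone sees the cell $a_t$. A fresh vector $O_t\in\{0,1\}^N$ is drawn from $P_{\mu_{a_t}}$, and agent $i$ sees only $O_t^{(i)}$. Policies may depend on $T\ge3$ and use private or shared randomness.

The family $(P_u)_{u\in[0,1]}$ is known, continuous in $u$, and has the same support for all $u\in(0,1)$. Each $g_i(u):=P_u(O^{(i)}=1)$ is affine and strictly increasing. We have three examples in mind. In the first two, $r\sim\mathrm{Ber}(u)$ and the coins $\xi_i\sim\mathrm{Ber}(p_i)$ are all independent.

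- *Missed rewards:* $O^{(i)}=r\xi_i$, with $p_i>0$. This is the main model of Bıyık et al., with independence made explicit.
- *False rewards:* $O^{(i)}=\max\{r,\xi_i\}$, with $p_i<1$. This is their flipped setting.
- *Independent copies:* $P_u=\mathrm{Ber}(u)^{\otimes N}$, as in Nguyen et al.

Let $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$, and let $n_a(T)$ count the plays of $a$. When all agents follow their policies, the team regret is
$$\mathsf R(T)=\sum_a\Delta_a\,\mathbb E[n_a(T)].$$
Bıyık et al. multiply this by $(p_1+p_2)/2$. A team is *consistent* if $\mathsf R(T)=O(T^\varepsilon)$ for every $\mu$ and every $\varepsilon>0$.

**Untrusted Partners.** A *partner* of agent $i$ is an arbitrary strategy controlling all other agents. It may know $\mu$ and agent $i$'s policy. It sees past actions and the observations of the agents it controls, but not those of agent $i$. Let $S$ be the number of times its action $a_t^{(-i)}$ changes. Agent $i$'s best-response regret is
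$$\mathsf B_i(T)=\mathbb E\sum_{t=1}^T\Big(\max_{j\in\mathcal A_i}\mu_{(j,a_t^{(-i)})}-\mu_{a_t}\Big).$$
For $\beta\in[0,1]$, a policy is **$\beta$-responsive** if for every $\mu$ and $\varepsilon>0$ there is a $C$ such that, for all $T$ and all partners,
$$\mathsf B_i(T)\le C\,T^\varepsilon\big(T^\beta+\mathbb E[S]\big).\tag{1}$$
The value $\beta=1$ imposes nothing. The strongest requirement, $\beta=0$, is met by the Partner-Aware follower with window one. That policy predicts that the partner will repeat its last action. It then maximizes its own empirical mean plus $\sqrt{4\log T/n_a}$ over the compatible cells, trying unplayed cells first.

**Lemma 1.** *Started at any stopping time with empty statistics, the Partner-Aware follower incurs best-response regret at most $\mathbb E[S]+O(\log T)$ from then on.*

The proof is in Appendix B. Unless stated otherwise, hidden constants may depend on the instance and the model, but not on the partner.

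## 4 Audited Bandit Learning

We first measure the evidence that a cell has mean below $v$. Write an observation vector as $(X,Y)$, where $Y$ belongs to agent $i$ and $X$ to the others. A *garbling* $V$ is a stochastic matrix on $\{0,1\}^{N-1}$. Let $VP_w$ be the law of $(X',Y)$ when $(X,Y)\sim P_w$ and $X'\sim V(\cdot\mid X)$. For a law $Q$ on $\{0,1\}^N$, define
$$J_0(Q,v)=\min_{w\in[v,1]}\mathrm{KL}(Q\|P_w),\qquad J_i(Q,v)=\min_{w\in[v,1]}\min_V\mathrm{KL}(Q\|VP_w).$$
Put $D_k(u,v)=J_k(P_u,v)$ for $0\le k\le N$, and let $\mathrm{kl}$ denote the Bernoulli divergence. For $0<u<v<1$, data processing and the identity garbling give
$$0<\mathrm{kl}(g_i(u),g_i(v))\le D_i(u,v)\le D_0(u,v)<\infty.\tag{2}$$
These three quantities are the agent's own, audited and pooled information per sample.

**Reporting Through Actions.** Set
$$m=\lceil\sqrt{\log T}\rceil,\quad M=m^3,\quad d=\lfloor\log_2m\rfloor,\quad \eta=m^{-1/4},\quad h=4^N\log(M+1).$$
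An agent *announces* a bit by choosing between its first two actions while the others play their first.

Longer messages use pulse-position coding around an agreed cell $b$. To *report* $d$ bits, the team plays $b$ for $2^d$ rounds, except that the speaker changes its action in the one round indexed by those bits. A report of $m$ bits therefore leaves $b$ only $\lceil m/d\rceil=o(m)$ times.

**The Audit.** Each cell $a\ne b$ has a *judge*, the first agent $i$ with $a^{(i)}\ne b^{(i)}$. The judge holds a lower confidence bound $v_i$ for $\mu_b$. After $n$ audit samples of $a$, let $\hat Q_n$ be the empirical joint law of the others' reports and the judge's observations. The cell *passes* if
$$nJ_0(\hat Q_n,v_i)\ge\log T+h\tag{3}$$
and, when $a$ differs from $b$ only in coordinate $i$, also
$$nJ_i(\hat Q_n,v_i)\ge(1-\beta_i)\log T+h.\tag{4}$$

Below, an agent's *estimate* is the inverse of the affine map $g_i$ applied to its average observation of the cell in the current step. The staging follows double explore-then-commit (Jin et al. 2021).

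> **Algorithm 1: Audited Team**, with parameters $\beta_1,\dots,\beta_N\in[0,1]$
>
> 1. Play every cell $m$ times. Agent 1 announces a cell $b$ with its highest estimate.
> 2. Play $b$ for $M$ rounds. Agent $i$ sets $v_i$ to its estimate minus $\eta$, clipped to $[0,1]$.
> 3. For each $a\ne b$ in a fixed order, repeat the following batch until $a$ passes. Play $a$ for $m$ rounds. Each agent other than the judge reports its $m$ observations, and the judge announces whether $a$ passes. If $a$ has not passed after $M$ samples, go to Step 5.
> 4. If all cells have passed, hold $b$ until time $T$.
> 5. Otherwise, play every cell $M$ times. Each agent then holds the first cell whose estimate is within $2\eta$ of its highest estimate.
>
> To hold a cell is to keep playing one's coordinate of it. An agent that sees play violating this format, or differing from its held cell, switches permanently to a fresh Partner-Aware follower.

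For an instance with a unique optimal cell $a_*$, and for $a\ne a_*$, define
$$\kappa_a=\begin{cases}\max\left\{\dfrac1{D_0(\mu_a,\mu_*)},\ \dfrac{1-\beta_i}{D_i(\mu_a,\mu_*)}\right\}&\text{if $a$ differs from $a_*$ only in coordinate $i$,}\\[3mm]\dfrac1{D_0(\mu_a,\mu_*)}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Suppose a team is consistent and each agent $i$ is $\beta_i$-responsive. On every instance with a unique optimal cell, $\liminf_T\mathbb E[n_a(T)]/\log T\ge\kappa_a$ for all $a\ne a_*$. Hence*
$$\liminf_{T\to\infty}\frac{\mathsf R(T)}{\log T}\ge\sum_{a\ne a_*}\kappa_a\Delta_a.$$

**Theorem 2.** *On every instance, Algorithm 1 satisfies the following.*

*(a) Against every partner, $\mathsf B_i(T)\le\mathbb E[S]+O(T^{\beta_i}+\log^2T)$.*

*(b) The team regret is $O(\log^2T)$.*

*(c) If the optimal cell is unique, then $\mathsf R(T)/\log T\to\sum_{a\ne a_*}\kappa_a\Delta_a$.*

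The lower bound uses a partner who follows the agreed policy but garbles its observations of one cell. The upper bound shows that adaptive lying is no more effective than this. Proofs are in Appendices A and B.

**Ordinary No-Regret Agents.** External regret is $\mathsf B_i$ with the maximum moved outside the sum and the expectation. Our proof of Theorem 1 needs (1) only for this smaller quantity. Conversely, Algorithm 1 with Exp3 as its fallback has external regret $O(T^{\beta_i}+\sqrt T)$ and still satisfies (b) and (c). For $\beta_i\ge1/2$, the same constant is therefore optimal among consistent teams whose members have external regret $O(T^{\beta_i})$ against all partners.

## 5 Evaluating the Price

**Missed Rewards.** Fix agent $i$. Let $p=p_i$, let $s=1-\prod_{j\ne i}(1-p_j)$ be its partner's observability, and let $q=s+p-sp$. Every nonzero observation has probability proportional to the mean, so $D_0(u,v)=\mathrm{kl}(qu,qv)$. If $p=1$, then (2) gives $D_i=D_0$.

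For $p<1$, let $\bar X=\mathbf 1\{X\ne0\}$ and score each round by
$$Z=\bar X+(1-\bar X)\,Y/p.$$
A reported success counts once, and an unreported success that the judge saw counts $1/p$ times. The score is unbiased under honest reports, and no garbling can lower its mean.

**Theorem 3.** *In the missed-reward model, let $p<1$, $0<u<v<1$ and $\Delta=v-u$.*

*(a) We have*
$$D_i(u,v)=\max_{0\le\gamma\le p/(1-pv)}\mathbb E_{P_u}\log\big(1+\gamma(v-Z)\big).$$
*The minimum defining $D_i$ is attained by replacing $X$ with $0$ with a fixed probability.*

*(b) If $s=1$, then with $u_c=(1-p)v/(1-pv)$,*
$$D_i(u,v)=\begin{cases}\mathrm{kl}(u,v),&u\ge u_c,\\ u\log(1-p)-\log(1-pv),&u<u_c.\end{cases}$$

*(c) Always $D_i(u,v)>\mathrm{kl}(pu,pv)$. Moreover, $D_i(u,v)=D_0(u,v)$ if and only if $s=1$ and $u\ge u_c$.*

*(d) Always $\Delta/D_i(u,v)\ge(1-v)/p$. If $u,v\in[\alpha,1-\alpha]$ for some $\alpha>0$, then, with constants depending only on $\alpha$,*
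$$\frac{\Delta}{D_i(u,v)}=\Theta\Big(\frac1\Delta+\frac{1-s}{p\Delta}+\frac1p\Big).$$

Part (d) gives the middle row of the table in Section 1. The other rows follow from $\mathrm{kl}(xu,xv)=\Theta(x\Delta^2)$ for $x\in(0,1]$. The proof is in Appendix C.

In the running example, distrust affects only the cell with mean $0.4$. A trusting team needs about $2.62\log T$ plays of it. A $0$-responsive follower needs about $4.28\log T$, and one that uses only its own observations needs about $10.93\log T$. If that mean were in $[2/3,0.8)$, the first two numbers would coincide.

**Consequence for Partner-Aware UCB.** As printed, Theorem 1 of Bıyık et al. has only the larger observability in its denominators. Its coefficient of $\log T$ on the running example's matrix therefore stays bounded when $p_1=1$ and $p_2\to0$.

No team with a $0$-responsive follower can have this property, and by Lemma 1 this includes theirs. Indeed, the audited part of Theorem 1 uses consistency only at the given instance, and Theorem 3(d) then forces $\liminf\mathsf R(T)/\log T\ge0.2/p_2$. Their appendix uses the smaller observability for the follower's terms until its last display, so the printed form may be a misprint.

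**Generalization to Other Bandits.** Auditing depends on the direction of the observation errors, and on the auditor knowing that it misses rewards.

**Theorem 4.** *(a) Under false rewards or independent copies, $D_i(u,v)=\mathrm{kl}(g_i(u),g_i(v))$ for all $0<u<v<1$.*

*(b) Suppose a team is consistent in a missed-reward model with $p_i=p$. Suppose the same policy of agent $i$ is $\beta_i$-responsive when $p_i$ is replaced by $1$. Then in the original model, if $a_*$ is the unique optimal cell and $a$ differs from it only in coordinate $i$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[n_a(T)]}{\log T}\ge\frac{1-\beta_i}{\mathrm{kl}(p\mu_a,p\mu_*)}.$$

In these cases, a $0$-responsive agent must explore its alternatives as often as if it were the only observer. The proof is in Appendix D.

For independent copies, $D_0=N\,\mathrm{kl}$. Algorithm 1 therefore improves the leading constant $\sum_{a\ne a_*}2\Delta_a/\mathrm{kl}(\mu_a,\mu_*)$ of Nguyen et al. by a factor of $2N$ with trusting agents. With $0$-responsive agents, the factor is still at least $2$.

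## 6 Conclusion

**Summary.** We determined the least asymptotic regret of a bandit team whose members must also respond well to arbitrary partners. The price is paid only on cells one move away from the optimum. Under missed rewards, an agent recovers part, and sometimes all, of its partner's information without trusting it.

**Limitations and Future Work.** The results are asymptotic for a fixed instance. The reporting overhead vanishes only at relative rate $1/\log\log T$, so Algorithm 1 establishes tightness and is not meant for short interactions. It also needs the horizon and the observation model. For $N\ge3$, we protect each agent against all the others together. Requiring the remaining agents to respond jointly to one defector is a different problem, which we leave open.

# Appendix

Appendices A–D prove Theorems 1–4 in order.

## A Proof of the Lower Bound

Fix $a\ne a_*$ and $\varepsilon\in(0,1/2)$, and let $n_0=\lceil T^\varepsilon\rceil$. Define
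$$E=\{\text{fewer than $n_0$ rounds have }a_t\ne a_*\}.$$
Let $\mathbb P$ be the law of the team's run on $\mu$. Consistency at $\mu$ and Markov's inequality give $\mathbb P(E)\to1$.

For a law $P'$ on $\{0,1\}^N$, let $\mathbb P'$ be the law of a modified run. In it, the same policies receive observations from $P'$ when $a$ is played, and from $P_{\mu_c}$ when $c\ne a$ is played. We use the standard change of measure (Garivier, Ménard, and Stoltz 2019).

**Lemma 2.** *If $\mathrm{KL}(P_{\mu_a}\|P')<\infty$ and $\mathbb P'(E)=O(T^{-\theta})$, then*
$$\liminf_{T\to\infty}\frac{\mathbb E[n_a(T)]\,\mathrm{KL}(P_{\mu_a}\|P')}{\log T}\ge\theta.$$

*Proof.* By the chain rule and data processing,
$$\mathbb E[n_a(T)]\,\mathrm{KL}(P_{\mu_a}\|P')=\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\qquad\square$$

Fix $w\in(\mu_*,1)$, and let $\mu'$ be $\mu$ with $\mu_a$ replaced by $w$.

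**The pooled bound.** With $P'=P_w$, the law $\mathbb P'$ is the team's run on $\mu'$. Its regret is at least $\mathbb P'(E)(T-n_0)(w-\mu_*)$. Consistency at $\mu'$ therefore gives $\mathbb P'(E)=O(T^{\varepsilon-1})$.

**The audited bound.** Suppose $a$ differs from $a_*$ only in coordinate $i$. Fix a garbling $V$ and take $P'=VP_w$. On $\mu'$, give agent $i$ the following partner.

- It runs the other agents' agreed policies, but passes their observations through $V$ whenever $a$ is played.
- After the $n_0$-th round with $a_t\ne a_*$, it plays $a_*^{(-i)}$ forever.

The second rule applies only once $E$ has failed, so $E$ has probability $\mathbb P'(E)$ against this partner. The partner plays an action other than $a_*^{(-i)}$ in at most $n_0$ rounds, so $S\le2n_0$.

Compare agent $i$'s play with the fixed action $a^{(i)}$. When the partner plays $a_*^{(-i)}$, the regret is nonnegative, and it equals $w-\mu_*$ if $a_t=a_*$. In every other round it is at least $-1$. Thus (1), even for external regret, gives
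$$\mathbb P'(E)(T-n_0)(w-\mu_*)-n_0\le CT^\varepsilon(T^{\beta_i}+2n_0).$$
Hence $\mathbb P'(E)=O(T^{\beta_i-1+2\varepsilon})$. This step did not use consistency at $\mu'$.

Apply Lemma 2 in both cases and let $\varepsilon\to0$. Then take the infimum of the finite divergences over $w\in(\mu_*,1)$ and, in the second case, over $V$. For fixed $V$, the map $w\mapsto\mathrm{KL}(P_{\mu_a}\|VP_w)$ is continuous into $[0,\infty]$. The two infima are therefore $D_0(\mu_a,\mu_*)$ and $D_i(\mu_a,\mu_*)$. This proves Theorem 1. $\square$

## B Proof of the Upper Bound

*Proof of Lemma 1.* By Hoeffding's inequality and a union bound, with probability at least $1-2KT^{-7}$, the average of the first $n$ observations of each cell $c$ is within $\sqrt{4\log T/n}$ of $g_i(\mu_c)$ for every $n\le T$.

On this event, consider a round in which the prediction is correct and the played cell $c$ is worse than a best response $c'$. The index rule implies
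$$n_c\le\frac{16\log T}{(g_i(\mu_{c'})-g_i(\mu_c))^2}.$$
The round increases $n_c$, so there are $O(\log T)$ such rounds. At most $S+1$ predictions are wrong, and each round costs at most one. $\square$

The next lemma extends the method of types to adaptive reports.

**Lemma 3.** *Condition on the history before the audit of a cell with mean $w$, and suppose its judge follows Algorithm 1. For every partner and every $\ell\ge0$, the probability that some completed batch ends with*
$$n\min_V\mathrm{KL}(\hat Q_n\|VP_w)\ge\ell+h$$
*is at most $e^{-\ell}$. If reports are truthful, the same holds for the event $n\,\mathrm{KL}(\hat Q_n\|P_w)\ge\ell+h$.*

*Proof.* Draw the audit samples $(X_k,Y_k)_{k\le M}$ in advance, independently from $P_w$. Let $X'_k$ be the report of $X_k$. If the audit stops early, set the reports of all unfinished batches to zero.

Fix a multiple $n\le M$ of $m$ and a possible empirical law $\tau$ of the triples $(X_k,X'_k,Y_k)_{k\le n}$. Choose undefined conditional laws of $\tau$ arbitrarily. Where $P_w(x,y)>0$, put
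$$f(x,x',y)=\frac{\tau(x)\,\tau(y\mid x,x')}{P_w(x,y)}.$$

The judge's actions do not depend on its observations in a batch until that batch's reports are complete. Condition on the earlier batches and on the current batch's values of $X_k$ and $X'_k$. The current $Y_k$ are then independent, with laws $P_w(\cdot\mid X_k)$.

Averaging over these $Y_k$ bounds the batch's product of $f$ by $\prod_k\tau(X_k)/P_w(X_k)$. This bound does not involve the reports, and its mean given the earlier batches is at most one. By induction over batches,
$$\mathbb E\prod_{k\le n}f(X_k,X'_k,Y_k)\le1.$$

Let $V_\tau(x'\mid x)=\tau(x'\mid x)$. When the empirical law equals $\tau$, data processing gives
$$\frac1n\sum_{k\le n}\log f(X_k,X'_k,Y_k)=\sum_{x,x',y}\tau(x,x',y)\log\frac{\tau(x,x',y)}{P_w(x,y)V_\tau(x'\mid x)}\ge\mathrm{KL}(\hat Q_n\|V_\tau P_w).$$
By Markov's inequality, each pair $(n,\tau)$ that meets the threshold occurs with probability at most $e^{-\ell-h}$. Such a pair is determined by at most $4^N$ counts in $\{0,\dots,M\}$, so there are at most $e^h$ pairs. A union bound proves the first claim.

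For truthful reports, repeat the argument with $f(x,y)=\tau(x,y)/P_w(x,y)$. $\square$

**Good events.** Before an agent holds a cell or falls back, there are at most $Km^2$ batches of $O(m^2)$ rounds each, and $O(M)$ other rounds. This *opening* therefore lasts $O(m^4)=O(\log^2T)$ rounds against any partner.

Let $F_i$ be the event that every estimate agent $i$ completes in Steps 2 and 5 is within $\eta$ of the true mean. Since $M\eta^2\ge(\log T)^{5/4}$, Hoeffding's inequality gives $\mathbb P(F_i^c)=o(1/T)$ against any partner.

Take $T$ large enough that $4\eta$ is smaller than every positive $\Delta_a$. On $F_i$, two facts hold.

- We have $\mu_b-2\eta\le v_i\le\mu_b$.
- In Step 5, the cells within $2\eta$ of the highest estimate are exactly the optimal cells. Agent $i$ therefore holds the first optimal cell.

**Proof of (a).** Suppose $F_i$ holds and agent $i$ holds a cell at which its action is not a best response. This can happen only in Step 4. Some $a$ that differs from $b$ only in coordinate $i$ then has $\mu_a>\mu_b\ge v_i$. Agent $i$ judged $a$ and passed it, so by (4),
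$$n\min_V\mathrm{KL}(\hat Q_n\|VP_{\mu_a})\ge nJ_i(\hat Q_n,v_i)\ge(1-\beta_i)\log T+h.$$
By Lemma 3, this has probability at most $KT^{\beta_i-1}$. Together with $F_i^c$, it contributes $O(T^{\beta_i})$ to $\mathsf B_i(T)$.

Holding a best response costs nothing, except in the one round in which the partner leaves the cell. The opening costs $O(\log^2T)$, and Lemma 1 covers the fallback.

**Proof of (b).** Now all agents follow Algorithm 1. Let $F=\bigcap_iF_i$. On $F$, all agents hold the same cell and nobody falls back. If that cell is suboptimal, it is $b$, and an optimal cell satisfied (3) although its mean exceeds its judge's $v_i$. By the second claim of Lemma 3, this has probability at most $K/T$. The rounds after the opening therefore contribute $O(1)$ to $\mathsf R(T)$.

**Proof of (c).** Fix $\varepsilon>0$. Each $J_k$ is lower semicontinuous. Indeed, writing $w=v+z(1-v)$ with $z\in[0,1]$ makes it the minimum of a jointly lower semicontinuous function over a fixed compact set. Hence there is a $\delta>0$ such that, for all $k$ and all $a\ne a_*$,
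$$J_k(Q,v)\ge\frac{D_k(\mu_a,\mu_*)}{1+\varepsilon}\quad\text{whenever }\|Q-P_{\mu_a}\|_\infty\le\delta\text{ and }|v-\mu_*|\le\delta.\tag{5}$$

Let $\bar n_a$ be the least multiple of $m$ that is at least $(1+\varepsilon)^2\kappa_a\log T$. For large $T$, we have $\bar n_a\le M$ and $2\eta\le\delta$. Let $G$ be the event that

- $F$ holds and $b=a_*$, and
- for each $a\ne a_*$, the first $\bar n_a$ pre-drawn audit samples have empirical law within $\delta$ of $P_{\mu_a}$.

Hoeffding's inequality gives $\mathbb P(G^c)=O(e^{-c_0m})$ for some $c_0>0$.

On $G$, inequality (5) shows that at $n=\bar n_a$ the left side of (3) is at least $(1+\varepsilon)\log T$. When (4) applies, its left side is at least
$$(1-\beta_i)\log T+\varepsilon\kappa_aD_i(\mu_a,\mu_*)\log T.$$
Since $h=O(\log\log T)$, every $a\ne a_*$ passes within $\bar n_a$ samples for large $T$. The regret of the opening on $G$ is therefore at most
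$$O(m)+\sum_{a\ne a_*}\Big[\Delta_a\bar n_a+\frac{\bar n_a}m\big(N\lceil m/d\rceil+1\big)\Big]=(1+\varepsilon)^2\sum_{a\ne a_*}\kappa_a\Delta_a\log T+o(\log T).$$
On $G^c$, the opening contributes $O(m^4e^{-c_0m})=o(1)$ in expectation. Later rounds contribute $O(1)$ by the proof of (b). Letting $\varepsilon\to0$ gives the upper limit. Parts (a) and (b) show that Theorem 1 applies, and it gives the lower limit. $\square$

**The Exp3 fallback.** Against adaptive rewards in $[0,1]$, Exp3 has expected regret at most $\sqrt{2T|\mathcal A_i|\log|\mathcal A_i|}$ relative to each fixed action (Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Run it on agent $i$'s observations. Since $g_i$ is affine and increasing, its external regret in terms of $\mu$ is $O(\sqrt T)$. The rounds before the fallback cost $O(T^{\beta_i}+\log^2T)$, as in (a). The proofs of (b) and (c) do not depend on the choice of fallback.

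## C Proof of Theorem 3

The argument uses the dual form of Honda and Takemura (2010), which we derive directly for this case. Under $P_u$, the score $Z$ has mean $u$ and law $\pi$ given by
$$\pi(0)=1-uq,\qquad\pi(1)=us,\qquad\pi(1/p)=u(1-s)p.$$
Put $\bar\gamma=p/(1-pv)$. For $\gamma\in[0,\bar\gamma]$, let $\phi(z)=1+\gamma(v-z)$ and $\Psi(\gamma)=\mathbb E_\pi\log\phi(Z)$. Then $\phi\ge0$ on $\{0,1,1/p\}$.

**Arbitrary garblings.** Under $VP_w$, the coin $\xi_i$ is independent of $r$ and of the report $X'$. Writing $\bar X'=\mathbf 1\{X'\ne0\}$, the score computed from the report satisfies
$$\mathbb E Z=\mathbb E\big[\bar X'+(1-\bar X')r\big]\ge\mathbb E r=w.$$
For $w\ge v$, this gives $\mathbb E_{VP_w}\phi(Z)\le1$. Whenever the divergence is finite, Jensen's inequality yields
$$\Psi(\gamma)-\mathrm{KL}(P_u\|VP_w)\le\log\mathbb E_{VP_w}\phi(Z)\le0.$$
Thus $D_i(u,v)\ge\max_\gamma\Psi(\gamma)$.

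**Erasures.** For $\sigma\in[0,s]$, let $V_\sigma$ keep $X$ with probability $\sigma/s$ and output $0$ otherwise. Under $V_\sigma P_v$, the score has the law $\rho_\sigma$ with
$$\rho_\sigma(0)=1-pv-(1-p)v\sigma,\qquad\rho_\sigma(1)=v\sigma,\qquad\rho_\sigma(1/p)=v(1-\sigma)p.$$
Given $Z=1$, the observation vector has the same law under $P_u$ and $V_\sigma P_v$. The other two values of $Z$ determine the vector. Hence
$$\mathrm{KL}(P_u\|V_\sigma P_v)=\mathrm{KL}(\pi\|\rho_\sigma).$$
To prove (a), it suffices to find $\gamma\in[0,\bar\gamma]$ and $\sigma\in[0,s]$ with $\rho_\sigma=\pi/\phi$ on the support of $\pi$. There are three cases.

1. *Suppose $s<1$.* The function $\Psi$ is concave, has $\Psi'(0)=\Delta>0$, and tends to $-\infty$ at $\bar\gamma$. At its interior maximizer, $\mathbb E_\pi[(v-Z)/\phi]=0$. The identity $1/\phi=1-\gamma(v-Z)/\phi$ then gives $\mathbb E_\pi[1/\phi]=1$. So $\pi/\phi$ is a probability law on $\{0,1,1/p\}$ with mean $v$, and it has the form $\rho_\sigma$ for some $\sigma\in(0,1)$. Moreover,
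$$\frac{1-\sigma}\sigma=\frac{1-s}s\cdot\frac{\phi(1)}{\phi(1/p)}>\frac{1-s}s,$$
so $\sigma<s$.

2. *Suppose $s=1$ and $u\ge u_c$.* Take $\gamma=\Delta/(v(1-v))$ and $\sigma=1$. The condition $\gamma\le\bar\gamma$ is equivalent to $u\ge u_c$. We have $\phi(1)=u/v$ and $\phi(0)=(1-u)/(1-v)$, as required, and $\Psi(\gamma)=\mathrm{kl}(u,v)$.

3. *Suppose $s=1$ and $u<u_c$.* Take $\gamma=\bar\gamma$ and $\sigma=u/u_c<1$. Then $\phi(1)=(1-p)/(1-pv)$ and $\phi(0)=1/(1-pv)$. Substitution gives $\rho_\sigma(1)=u/\phi(1)$ and $\rho_\sigma(0)=(1-u)/\phi(0)$, and $\Psi(\gamma)=u\log(1-p)-\log(1-pv)$.

This proves (a) and (b).

**Strictness.** The map $\sigma\mapsto\mathrm{KL}(\pi\|\rho_\sigma)$ is strictly convex and equals $D_0$ at $\sigma=s$. Its minimizer is below $s$ in Cases 1 and 3. Hence $D_i=D_0$ exactly in Case 2.

By the chain rule, $D_i=\mathrm{kl}(pu,pv)$ would require $P_u$ and the minimizing $V_\sigma P_v$ to have the same conditional laws given $Y$. Given $Y=1$, a nonzero report has probabilities $s$ and $\sigma$, so we would need $\sigma=s$. Given $Y=0$, its probabilities would then be $us(1-p)/(1-pu)$ and $vs(1-p)/(1-pv)$, which differ. This proves (c).

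**Order of magnitude.** Let $\Sigma=\mathbb E_\pi(v-Z)^2$. The formula for $\pi$ gives
$$v^2(1-v)+u(1-v)^2\,\frac{1-s}p\le\Sigma\le1+\frac{1-s}p.$$

For a lower bound on $D_i$, take $\gamma=\frac12\min\{p,\Delta/\Sigma\}$. Then $\gamma(v-Z)\ge-1/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$D_i\ge\gamma\Delta-\gamma^2\Sigma\ge\tfrac14\min\{p\Delta,\ \Delta^2/\Sigma\}.$$

For an upper bound, every admissible $\gamma$ has $\gamma(v-Z)\le v/(1-v)$. For $-1<x\le v/(1-v)$, Taylor's theorem gives $\log(1+x)\le x-(1-v)^2x^2/2$. Therefore $\Psi(\gamma)\le\gamma\Delta-(1-v)^2\gamma^2\Sigma/2$. Using also $\bar\gamma\le p/(1-v)$, we obtain
$$D_i\le\min\Big\{\frac{p\Delta}{1-v},\ \frac{\Delta^2}{2(1-v)^2\Sigma}\Big\}.$$
These bounds together prove (d). $\square$

## D Proof of Theorem 4

In the models with a common reward $r$, let $H_0$ and $H_1$ be the laws of $X$ given $r=0$ and $r=1$. Given $r$, the variables $X$ and $Y$ are independent.

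**Proof of (a).** By (2) and the chain rule, it suffices to find $V$ such that $VP_v$ and $P_u$ have the same conditional laws given $Y$. For independent copies, let $V$ output a fresh sample from $\mathrm{Ber}(u)^{\otimes(N-1)}$.

Under false rewards, $Y=0$ implies $r=0$, so $X$ given $Y=0$ has law $H_0$. Under $P_w$, its law given $Y=1$ is
$$\lambda_wH_1+(1-\lambda_w)H_0,\qquad\lambda_w=\frac{w}{w+(1-w)p_i}.$$
We have $\lambda_u\le\lambda_v$. Let $V$ keep $X$ with probability $\lambda_u/\lambda_v$, and otherwise draw a fresh sample from $H_0$. Both conditional laws then match.

**Proof of (b).** In the original model, at cell $c$, the law of $X$ given $Y=1$ is $H_1$. Its law given $Y=0$ is
$$\nu_cH_1+(1-\nu_c)H_0,\qquad\nu_c=\frac{(1-p)\mu_c}{1-p\mu_c}.$$

Fix $w\in(\mu_*,1)$. Consider the model with $p_i=1$, and the instance with $\mu'_a=pw$ and $\mu'_c=p\mu_c$ for $c\ne a$. Here $Y=r$, and $a$ is the unique optimal cell.

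Let the partner run the agreed policies with one change. After a play of $c$, with probability $\nu_c$, it replaces $X$ by a fresh sample from $H_1$. At every $c\ne a$, the policies then receive observations with law exactly $P_{\mu_c}$. At $a$, they receive a law $P'$ with $Y\sim\mathrm{Ber}(pw)$ and the same conditional laws given $Y$ as $P_{\mu_a}$. Hence
$$\mathrm{KL}(P_{\mu_a}\|P')=\mathrm{kl}(p\mu_a,pw).$$

As in Appendix A, let the partner stay at $a_*^{(-i)}$ after $n_0$ rounds away from $a_*$. Responsiveness in the model with $p_i=1$ gives
$$\mathbb P'(E)(T-n_0)\,p(w-\mu_*)-n_0\le CT^\varepsilon(T^{\beta_i}+2n_0),$$
so $\mathbb P'(E)=O(T^{\beta_i-1+2\varepsilon})$. Apply Lemma 2, then let $\varepsilon\to0$ and $w\downarrow\mu_*$. $\square$
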